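\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,xspace,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cat}{\mathrm{cat}}
\newcommand{\integer}{\mathrm{int}}
\newcommand{\cont}{\mathrm{cont}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\hmax}{h^{\max}}
\newcommand{\mads}{{\sf MADS}\xspace}
\newcommand{\catmads}{{\sf CatMADS}\xspace}
\newcommand{\nestmads}{{\sf NestMADS}\xspace}
\newcommand{\joint}{$[\cat-\integer-\cont]$\xspace}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
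\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\nestmads: Convergence to a single local minimum in constrained blackbox optimization with categorical variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem of \catmads gives Clarke stationarity in the continuous variables, at the limit of a subsequence whose refining directions are assumed to be dense.
This paper introduces \nestmads, a deterministic variant in which extended polls are nested and undone by backtracking.
Under the regularity hypotheses of that theorem, the whole sequence of iterates converges.
No density hypothesis and no Kurdyka--\L{}ojasiewicz property are needed.
If the same regularity holds at the discrete neighbors of the limit, then the limit is a local minimum jointly in the categorical, integer and continuous variables, either of the problem or of its constraint violation.
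This local optimality is exact when one trial point per iteration is taken in a ball of fixed radius.
When all continuous steps are required to vanish, it holds up to an error that decays as fast as the user prescribes.
Equality constraints are covered under a H\"older error bound.
Lower bounds show that no deterministic method whose trial points converge can remove the error.
They also show that no method, even randomized, can dispense with the error bound or converge to a local minimum of every continuous function.
\end{abstract}

\section{Introduction}

Blackbox problems from engineering design and machine learning often mix continuous, integer and categorical variables.
The \catmads framework of Audet, Diouane, Hall\'e-Hannan, Le~Digabel and Tribes~\cite{CatMADS} extends the Mesh Adaptive Direct Search (\mads) algorithm~\cite{AuDe06} to such problems.
Its main theorem is a necessary optimality condition along a subsequence, under a hypothesis on the run itself.
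The strongest type of local minimum defined in~\cite{CatMADS} is explicitly left outside its guarantees.
This work shows that a different choice of poll centers makes the whole sequence converge, and that the limit is a local minimum of this strongest type.

\subsection*{Notation}
Bold letters denote points and vectors, and $\x_{(k)}$ is the iterate of iteration $k$.
The norm $\|\cdot\|$ is the maximum norm.
The set $\mathbb{N}$ contains $0$, $\overline{\R}=\R\cup\{+\infty\}$ and $\min\emptyset=+\infty$.
The set of points evaluated so far is $\XX$, and $\XX_\infty$ is the set of all points evaluated during an infinite run.

\subsection{Scope}

The problem is
\[
\min_{\x\in\Omega} f(\x), \qquad \Omega:=\{\x\in\X : g_j(\x)\le 0,\ j\in J\},
\]
where $J$ is finite and $f,g_j:\X\to\overline{\R}$ are blackboxes.
The domain is $\X=\X^{\cat}\times\X^{\integer}\times\X^{\cont}$, where $\X^{\cat}$ is finite, $\X^{\integer}\subseteq\mathbb{Z}^{n^{\integer}}$, and $\X^{\cont}$ is a product of $n\ge1$ closed intervals.
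The constraint violation is $h:=\sum_{j\in J}\max\{0,g_j\}^2$.

The discrete component of $\x$ is $\x^{\dis}:=(\x^{\cat},\x^{\integer})$.
For $\bu\in\R^n$, the point $(\x^{\dis},\x^{\cont}+\bu)$ is written $\x+\bu$.
All topological notions on $\X$ refer to the distance
\[
d(\x,\y):=\|\x^{\cont}-\y^{\cont}\| \ \text{ if } \x^{\dis}=\y^{\dis}, \qquad d(\x,\y):=+\infty \ \text{ otherwise}.
\]
An exponent $\alpha\in(0,1]$ is fixed throughout.
A function is \emph{H\"older} on a set if it is finite there and its values at any two points $\x,\y$ of the set differ by at most $L\,d(\x,\y)^\alpha$, for some $L>0$.
A function that is Lipschitz near a point is H\"older near that point.

\subsection{Objectives, contributions and organization}

The algorithm of this work, \nestmads, serves four objectives.
The first is a single limit.
Whenever the regularity hypotheses of the \catmads theorem hold and its conclusion is not vacuous, the whole sequence of iterates converges (Theorem~\ref{thm:single}).
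The second is to remove the density hypothesis and to replace Clarke stationarity by local minimality, jointly in the three types of variables (Theorem~\ref{thm:main}).
The third is to treat feasible sets with empty interior, in which the algorithm may never evaluate a point (Theorem~\ref{thm:equality}).
The fourth is to determine the cost of these guarantees, and to show that they cannot be extended in several natural directions (Theorems~\ref{thm:rate} to~\ref{thm:impossible}).

The results concern a modified algorithm.
Some modification is unavoidable, because the \catmads poll does not have these guarantees even with dense directions (Section~\ref{sec:cost}).

Section~\ref{sec:background} recalls the theorem to be improved, and Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:framework} describes the algorithm and Section~\ref{sec:convergence} analyzes it.
Section~\ref{sec:limits} contains the rate of convergence and the lower bounds.

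\subsection{Essential concepts of \catmads}
\label{sec:background}

A categorical distance and two integers $m,\eta\ge1$ are fixed.
The set $\mathcal{N}(\x^{\cat};m)$ consists of $\x^{\cat}$ and its $m$ nearest categorical components, and $\mathcal{I}(\x^{\integer};\eta)$ is the integer $\ell_1$-ball of radius $\eta$.
The joint discrete neighborhood of $\x$ is
\[
\mathcal{V}(\x):=\mathcal{N}(\x^{\cat};m)\times\big(\mathcal{I}(\x^{\integer};\eta)\cap\X^{\integer}\big).
\]
The points $(\bm{\nu},\x^{\cont})$ with $\bm{\nu}\in\mathcal{V}(\x)$ are called the \emph{neighbors} of $\x$. They include $\x$ itself.

A vector $\bv\in\R^n$ belongs to the \emph{hypertangent cone} $T^H_\Omega(\x)$ at $\x\in\Omega$ if, for some $\epsilon>0$,
\begin{equation}
\y+t\bu\in\Omega \quad\text{whenever } \y\in\Omega,\ d(\y,\x)<\epsilon,\ \|\bu-\bv\|<\epsilon \text{ and } 0<t<\epsilon.
\label{eq:hyper}
\end{equation}
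The generalized directional derivative $f^\circ(\x;\bv)$ is the upper limit of $(f(\y+t\bv)-f(\y))/t$ as $\y\to\x$ and $t\searrow0$, with $\y$ and $\y+t\bv$ in $\Omega$.
The cone $T^H_{\X}$ and the derivative $h^\circ$ are defined with $\X$ in place of $\Omega$.

The main theorem of \catmads~\cite[Theorem~3]{CatMADS} concerns the limit $\x_\star$ of a subsequence of unsuccessful poll centers along which the continuous mesh sizes tend to zero.
It assumes that the limits of the normalized continuous poll directions of this subsequence are dense in the unit sphere.
Its conclusions are as follows.
\begin{itemize}
\item[i)] If $\x_\star\in\Omega$ and $f$ is Lipschitz near $\x_\star$, then $f^\circ(\x_\star;\bv)\ge0$ for all $\bv\in T^H_\Omega(\x_\star)$.
\item[ii)] If $\x_\star\notin\Omega$ and $h$ is Lipschitz near $\x_\star$, then $h^\circ(\x_\star;\bv)\ge0$ for all $\bv\in T^H_{\X}(\x_\star)$.
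\end{itemize}
These conditions may hold at a strict maximum, such as the origin for $f(x)=-|x|$.

\subsection{Related work}
\label{sec:related}

Recent developments around \catmads include surrogate-based neighborhoods~\cite{Surrogate} and a mesh-free version~\cite{ADSPB} of the progressive barrier~\cite{AuDe09}.
The penalty-interior point method of~\cite{PIP} accepts equality constraints, and its stationarity result is of Clarke type, for inequality constraints.
Linesearch methods give stationarity at accumulation points for smooth mixed-variable problems~\cite{LPS} and nonsmooth mixed-integer problems~\cite{GLLR}.

The two closest results go beyond Clarke stationarity.
Audet, Bouchet and Bourdin~\cite{Covering} add a \emph{covering step}, which makes the trial points dense in a ball of fixed radius around each refined point.
All refined points are then local solutions, even for a class of discontinuous functions.
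Their variables are continuous, and their feasible set must lie in the closure of its interior.
Greenstein and Hallak~\cite{GH} add a random trial step drawn from a fixed distribution.
They obtain almost sure directional stationarity of all accumulation points, for directionally differentiable Lipschitz functions on convex sets.
In both works the trial steps do not vanish, and the iterates are not shown to converge.
The probe of Section~\ref{sec:probe} adapts the covering step.

Pattern search may have infinitely many accumulation points on a smooth function~\cite{Au04}.
In nonconvex optimization, a single limit is usually derived from a \L{}ojasiewicz-type inequality~\cite{AMA,ABS}, which a general Lipschitz function does not satisfy.

The other ingredients have classical origins.
Polling around points of nearly optimal value is the extended poll of~\cite{AuDe01}.
Depth-first exploration with pruning comes from branch and bound~\cite{HoTu}, and a subsequential Clarke analysis of the partitioning method {\sf DIRECT} is given in~\cite{FiKe}.
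Nested regions are used in~\cite{BuMi} to trap approximate stationary points of smooth functions.
A depth-first traversal of an infinite, finitely branching tree settles on one branch; this is the argument behind K\H{o}nig's lemma and Kreisel's basis theorem~\cite{Soare}.
Exact penalization by a concave function of the violation appears in~\cite{Warga}.
The lower bounds use resisting oracles~\cite{NeYu}, as does the proof that global optimization requires dense sampling~\cite{StBa}.
Unlike the noncomputability results of~\cite{LBK}, they concern local minima and do not restrict the computations of the method.

\section{The \nestmads general framework}
\label{sec:framework}

When \catmads reduces its frame, it keeps no record of the mesh points that were left untried.
\nestmads keeps them in a stack $(\ba_0,U_0),\dots,(\ba_\ell,U_\ell)$.
The entry of \emph{level} $i$ consists of a center $\ba_i$ and a finite list $U_i$ of candidates for the next center.
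To \emph{open} a point $\y$ at level $i$ is to push the entry $(\y,\mathcal{F}_i(\y))$, where $\mathcal{F}_i(\y)$ is the frame of $\y$.
The framework is given in Algorithm~\ref{algo}, and its components are defined in the next three subsections.

\begin{algorithm}[htb!]
\small
\begin{itemize}
\item[0.] \textbf{Initialization}. Evaluate a finite nonempty subset of $\X$ and choose $\hmax\in[0,\infty)$. Open the incumbent at level $0$ and set $k=0$.
\item[1.] \textbf{Search} (optional). Evaluate finitely many points of $\X$.
\item[2.] \textbf{Poll}. Let $\ell$ be the top level and set $\x_{(k)}:=\ba_\ell$. Evaluate $\x_{(k)}$, and finitely many points whose continuous components are within $\Delta_\ell$ of $\x_{(k)}^{\cont}$.
\item[3.] \textbf{Probe}. Evaluate the probe of $\x_{(k)}$ at level $\ell$.
\item[4.] \textbf{Update}. Recompute the incumbent values $F$ and $H$.
\begin{itemize}
\item[4.1.] If some center $\ba_i$ is not $\xi_i$-acceptable, delete the lowest such entry and all entries above it.
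\item[4.2.] While the stack is nonempty and its top entry has an empty list, delete that entry.
\item[4.3.] If the stack has a top entry $(\ba_i,U_i)$, remove any point from $U_i$ and open it at level $i+1$.\\
Otherwise, apply the barrier rule~\eqref{eq:barrier}, recompute $F$, and open the incumbent at level $0$.
\item[4.4.] Set $k\leftarrow k+1$ and go to Step 1.
\end{itemize}
\end{itemize}
\caption{The \nestmads framework.}
\label{algo}
\end{algorithm}

A \emph{round} starts when a point, called its \emph{root}, is opened at level $0$. It ends when the stack becomes empty.
Each update opens exactly one entry, whose center is the next iterate.
Step~2 may contain quantitative and categorical polls as in \catmads, with any directions.
The convergence analysis does not depend on this choice, on the search, or on the order of the candidates in Step~4.3.

\subsection{Nested frames}

The frame sizes are $\Delta_\ell:=2^{-\ell}$.
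The mesh sizes $\delta_\ell\in(0,\Delta_\ell]$ and the thresholds $\xi_\ell>0$ satisfy
\begin{equation}
\delta_\ell/\Delta_\ell\to0,\qquad \xi_\ell\to0,\qquad \delta_\ell^\alpha/\xi_{\ell+1}\to0 .
\label{eq:param}
\end{equation}
For example, $\delta_\ell=\Delta_\ell^2$ and $\xi_\ell=1/(\ell+1)$ are valid for every $\alpha$.
Hence the algorithm needs neither a H\"older constant nor a H\"older exponent.

\begin{definition}[Frame]
The \emph{frame} of $\y\in\X$ at level $\ell$ is the finite set
\[
\mathcal{F}_\ell(\y):=\{\y+\bu\in\X : \bu\in\delta_\ell\mathbb{Z}^n,\ \|\bu\|\le\Delta_\ell\}.
\]
\end{definition}

A frame contains its center. Moreover,
\begin{equation}
\bp\in\X \text{ and } d(\y,\bp)\le\Delta_\ell \quad\Longrightarrow\quad d(\y',\bp)<\delta_\ell \ \text{ for some } \y'\in\mathcal{F}_\ell(\y).
\label{eq:round}
\end{equation}
To see this, round each coordinate of $\bp^{\cont}-\y^{\cont}$ toward zero to a multiple of $\delta_\ell$.
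The resulting point lies coordinatewise between $\y$ and $\bp$, so it respects the bounds.
All centers of a round have the same discrete component. That component changes between rounds, through the incumbent.

\subsection{Constraint handling and extended poll trigger}

Let $\varphi(t):=1/\ln(e+1/t)$ for $t>0$, and $\varphi(0):=0$.
This function is continuous and increasing, and $t^\gamma=o(\varphi(t))$ as $t\searrow0$ for every $\gamma>0$.

\begin{definition}[Incumbent and acceptable points]
The \emph{incumbent values} are
\[
F:=\min\{f(\y)+\varphi(h(\y)) : \y\in\XX,\ h(\y)\le\hmax\},\qquad H:=\min\{h(\y):\y\in\XX\}.
\]
The \emph{incumbent} is a point attaining $F$ if $F<\infty$, and a point attaining $H$ otherwise.
A point $\y\in\X$, evaluated or not, is \emph{$\xi$-acceptable} if $f(\y)\le F+\xi$ and $h(\y)\le H+\xi$.
\end{definition}

Consider a round with root $\z$, and let $F^{\mathrm{start}}$ be the value of $F$ when $\z$ was opened.
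At the end of the round, the barrier is updated by the rule
\begin{equation}
\text{if } F^{\mathrm{start}}<\infty \text{ and } F>F^{\mathrm{start}}-h(\z), \text{ then } \hmax\leftarrow h(\z)/2 .
\label{eq:barrier}
\end{equation}
The value $H$ never increases, and $F$ does not increase while $\hmax$ is unchanged.
When $\hmax$ is eventually constant, their limits in $[-\infty,+\infty]$ are denoted $H_\infty$ and $F_\infty$.

The basic choice is $\hmax=0$.
Then $F$ is the best feasible value, and rule~\eqref{eq:barrier} never applies.
Infeasible centers are still allowed, and no feasible starting point is required.
A positive barrier is used only in Section~\ref{sec:equality}.

\subsection{Mixed-variable probe}
\label{sec:probe}

Let $N$ bound the cardinality of the sets $\mathcal{V}(\x)$.
List the elements of $\mathcal{V}(\x)$, with repetitions if needed, as $\bm{\nu}_0(\x),\dots,\bm{\nu}_{N-1}(\x)$, in an order that depends only on $\x^{\dis}$.
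Fix a radius $r>0$ and a sequence of \emph{offsets} $\{\w_q\}_{q\in\mathbb{N}}\subset\R^n$.

\begin{definition}[Probe and resolution]
The \emph{probe} of $\x$ at level $\ell=qN+i$, with $0\le i<N$, is the point $\big(\bm{\nu}_i(\x),\Pi(\x^{\cont}+\w_q)\big)$, where $\Pi$ is the coordinatewise projection onto $\X^{\cont}$.

A \emph{tolerance} is a nondecreasing function $\omega:\R_+\to\R_+$ with $\omega(s)=o(s)$ as $s\searrow0$.
The offsets have \emph{resolution} $\omega$ if $\omega$ is a tolerance and
\begin{equation}
\inf_{q\in\mathbb{N}}\big(\|\bu-\w_q\|+2^{1-q}\big)\le\omega(\|\bu\|/2)\qquad\text{whenever } \|\bu\|\le r.
\label{eq:resolution}
\end{equation}
\end{definition}

Unlike the density of refining directions, condition~\eqref{eq:resolution} involves neither the problem nor the run.
It can be enforced in advance in two ways.

\begin{lemma}[Covering and vanishing offsets]
\label{lem:offsets}
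A sequence that is dense in $[-r,r]^n$ has resolution $\omega=0$.
For every tolerance $\omega$ that is positive on $(0,\infty)$, some sequence with $\w_q\to\bm{0}$ has resolution $\omega$.
\end{lemma}

\begin{proof}
Every tail of a dense sequence in $[-r,r]^n$ is dense, which proves the first claim.
For the second, let $\epsilon_j:=\omega(r2^{-j-2})/2$.
For $j=0,1,\dots$, list a finite $\epsilon_j$-net of the cube $\{\|\bu\|\le r2^{-j}\}$, chosen inside that cube.
Precede it by enough zero vectors for all its indices $q$ to satisfy $2^{1-q}\le\epsilon_j$.
The resulting sequence tends to $\bm{0}$, so~\eqref{eq:resolution} holds at $\bu=\bm{0}$.
If $r2^{-j-1}<\|\bu\|\le r2^{-j}$, then the infimum is at most $2\epsilon_j\le\omega(\|\bu\|/2)$.
\end{proof}

These two kinds of offsets are called \emph{covering} and \emph{vanishing}, respectively.

\section{Convergence analysis}
\label{sec:convergence}

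As in~\cite{CatMADS}, the iterates are assumed to lie in a compact subset of $\X$.
The parameters satisfy~\eqref{eq:param} and the offsets have resolution $\omega$.
The analysis has four parts.
The target notion of optimality is defined first.
Section~\ref{sec:refining} then shows that the limit is unique, Section~\ref{sec:main} establishes its optimality, and Section~\ref{sec:equality} treats equality constraints.

\subsection{Types of mixed-variable local minima}

\begin{definition}[Local minimum up to an error]
\label{def:min}
Let $\psi:\R_+\to\R_+$ with $\psi(0)=0$.
A point $\x\in\Omega$ is a \emph{\joint local minimum up to $\psi$} if there exist $C,\epsilon>0$ such that
\[
f(\y)\ge f(\x)-C\,\psi\big(\|\y^{\cont}-\x^{\cont}\|\big)
\]
for all $\y\in\Omega$ with $\y^{\dis}\in\mathcal{V}(\x)$ and $\|\y^{\cont}-\x^{\cont}\|<\epsilon$.
The same notion for $h$ is obtained by replacing $(f,\Omega)$ with $(h,\X)$.
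\end{definition}

For $\psi=0$, this is~\cite[Definition~9]{CatMADS}, the strongest of the four types of local minima considered there.
As soon as $\psi(s)=o(s)$, it implies \emph{Fr\'echet stationarity}:
\begin{equation}
\liminf_{\y\to\x,\ \y\in\Omega\setminus\{\x\}}\ \frac{f(\y)-f(\x)}{d(\y,\x)}\ \ge\ 0 .
\label{eq:frechet}
\end{equation}
Taking $\y=\x+t\bv$ in~\eqref{eq:frechet} gives $f^\circ(\x;\bv)\ge0$ for every $\bv\in T_\Omega^H(\x)$.
The converse fails for $f(x)=-|x|$.
The choice $\psi(s)=e^{-1/s}$ excludes descent of any finite order.

\subsection{Refining subsequence}
\label{sec:refining}

The first lemma describes a round that never ends. It requires nothing of $f$ and $h$.

\begin{lemma}[Endless round]
\label{lem:endless}
Suppose that a round never ends.
Then, for each $\ell$, one entry of level $\ell$ is never deleted. Its center $\ba_\ell^\star$ and the iterates have the following properties.
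\begin{itemize}
\item[a)] The iterates converge to a point $\x_\star\in\X$, and $d(\ba^\star_\ell,\x_\star)\le2\Delta_\ell$.
With vanishing offsets and no search, the continuous components of all trial points converge to $\x_\star^{\cont}$.
\item[b)] $f(\ba_\ell^\star)\le F_\infty+\xi_\ell$ and $h(\ba_\ell^\star)\le H_\infty+\xi_\ell$.
\item[c)] If $\y_\star$ is a neighbor of $\x_\star$ and $\y\in\X$ satisfies $d(\y,\y_\star)\le r$, then $d(\y,\XX_\infty)\le\omega(d(\y,\y_\star)/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
The root is never deleted.
Suppose that an entry of level $\ell$ is never deleted.
Then the stack has an entry of level $\ell+1$ after each subsequent update.
These entries are drawn without repetition from a finite list, so the last one is never deleted.
The first claim follows by induction.

Once $\ba_\ell^\star$ is opened, every iterate has level at least $\ell$ and lies within $\sum_{i\ge\ell}\Delta_i=2\Delta_\ell$ of $\ba^\star_\ell$.
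The iterates therefore form a Cauchy sequence, and their levels tend to infinity.
In the continuous variables, the poll points and the probe of an iteration of level $\ell$ are within $\max\{\Delta_\ell,\|\w_{\lfloor\ell/N\rfloor}\|\}$ of the iterate.
This proves~a).

The center $\ba_\ell^\star$ passes the test of Step~4.1 at all subsequent updates, which gives~b).

For c), let $\bu:=\y^{\cont}-\x_\star^{\cont}$ and choose $i$ with $\y^{\dis}=\bm{\nu}_i(\x_\star)$.
For any $q\in\mathbb{N}$, the probe of $\ba_\ell^\star$ at level $\ell=qN+i$ is evaluated.
Since $\Pi$ is nonexpansive and $\ell\ge q$, its distance to $\y$ is at most $\|\bu-\w_q\|+2\Delta_\ell\le\|\bu-\w_q\|+2^{1-q}$.
Now apply~\eqref{eq:resolution}.
\end{proof}

\begin{definition}[Refining subsequence and regular refined point]
The \emph{refining subsequence} consists of the iterates whose entry has level $0$ or is never deleted.
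Its accumulation points are the \emph{refined points}.
A refined point $\x_\star$ is \emph{regular} in each of the following cases:
\begin{itemize}
\item[R1.] $\x_\star\in\Omega$, $f$ is H\"older near $\x_\star$, and $T^H_\Omega(\x_\star)\neq\emptyset$;
\item[R2.] $\x_\star\in\Omega$, and both $f$ and $h$ are H\"older near $\x_\star$;
\item[R3.] $\x_\star\notin\Omega$, and $h$ is H\"older near $\x_\star$.
\end{itemize}
\end{definition}

Either there are infinitely many roots or Lemma~\ref{lem:endless} applies.
The refining subsequence is thus infinite, and a refined point exists by compactness.
Cases R1 and R3 contain all the situations in which the \catmads theorem is not vacuous.
If $f$ and the $g_j$ are locally Lipschitz, then every refined point is regular, with no constraint qualification.

It remains to show that some round never ends.
The next two lemmas give a sufficient condition.

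\begin{lemma}[Acceptable chain]
\label{lem:chain}
Consider an entry of level $\ell$ with center $\y_\ell$, and points $\y_{i+1}\in\mathcal{F}_i(\y_i)$ for $i\ge\ell$.
Suppose that, at every update that starts with this entry in the stack, each $\y_i$ with $i\ge\ell$ is $\xi_i$-acceptable and the entries of level less than $\ell$ pass the test of Step~4.1.
Then the entry is never deleted.
\end{lemma}

\begin{proof}
Suppose that it is deleted at iteration $k$.
Step~4.1 cannot delete it, so its list was exhausted.
Hence $\y_{\ell+1}$ was opened directly above it before iteration $k$.
That entry is also deleted by iteration $k$.
Again Step~4.1 is not responsible, because this entry and all those below it pass the test.
Hence $\y_{\ell+2}$ was opened directly above it before iteration $k$.
By induction, infinitely many entries were opened before iteration $k$, which is impossible.
\end{proof}

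For $\z\in\X$, $\bv\in\R^n$ and $\epsilon>0$, define the truncated cone
\[
\mathcal{C}(\z;\bv,\epsilon):=\{\z+t\bu\in\X : 0<t<\epsilon,\ \|\bu-\bv\|<\epsilon\}.
\]
For $\bv=\bm{0}$, it is a ball of $\X$ centered at $\z$.

\begin{lemma}[Capture]
\label{lem:capture}
For all $L,\epsilon>0$ and $\bv\in\R^n$, there exists $\rho>0$ with the following property.
Let $\z\in\X$ satisfy $\z+t\bv\in\X$ for $0<t<\epsilon$, and consider a round whose root $\y_0$ satisfies $d(\y_0,\z)\le\rho$.
Suppose that, at each update of the round, $\y_0$ is $\rho$-acceptable and every $\y\in\mathcal{C}(\z;\bv,\epsilon)$ is $L\,d(\y,\z)^\alpha$-acceptable.
Then the round never ends.
\end{lemma}

\begin{proof}
Let $M:=1+\|\bv\|/\epsilon$. By~\eqref{eq:param}, there is $\ell_1$ such that
\[
\delta_\ell<\epsilon^2,\qquad M\delta_\ell\le\Delta_\ell/4,\qquad L(M\delta_\ell)^\alpha\le\xi_{\ell+1}\qquad\text{for all }\ell\ge\ell_1 .
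\]
Set $\rho:=\min\{\Delta_{\ell_1}/2,\xi_0,\dots,\xi_{\ell_1}\}$, and $\y_\ell:=\y_0$ for $\ell\le\ell_1$.
Each of these points is $\xi_\ell$-acceptable, and $d(\y_{\ell_1},\z)\le\Delta_{\ell_1}/2$.

Suppose that $\ell\ge\ell_1$ and $d(\y_\ell,\z)\le\Delta_\ell/2$.
Let $t:=\delta_\ell/\epsilon<\epsilon$ and $\bp:=\z+t\bv\in\X$.
Then $d(\y_\ell,\bp)\le\Delta_\ell/2+M\delta_\ell\le\Delta_\ell$.
By~\eqref{eq:round}, there is $\y_{\ell+1}\in\mathcal{F}_\ell(\y_\ell)$ with $d(\y_{\ell+1},\bp)<\delta_\ell=t\epsilon$.
This point belongs to $\mathcal{C}(\z;\bv,\epsilon)$, and $d(\y_{\ell+1},\z)\le M\delta_\ell\le\Delta_{\ell+1}/2$.
It is therefore $\xi_{\ell+1}$-acceptable throughout the round, and the construction continues.
By Lemma~\ref{lem:chain}, the root is never deleted.
\end{proof}

\begin{theorem}[Single limit]
\label{thm:single}
Let $\x_\star$ be a regular refined point produced by \nestmads with $\hmax=0$.
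Then some round never ends, and the whole sequence $\{\x_{(k)}\}$ converges to $\x_\star$.
Moreover, $h(\x_\star)\le h(\bp)$ for all $\bp\in\XX_\infty$.
If $\x_\star\in\Omega$, then $f(\x_\star)\le f(\bp)$ for all $\bp\in\XX_\infty\cap\Omega$.
\end{theorem}

\begin{proof}
Suppose that every round ends.
Then $\x_\star$ is the limit of a subsequence $\{\z_j\}$ of roots.
Let $F_j$ and $H_j$ be the incumbent values when $\z_j$ is opened.
Since $\hmax=0$,
\[
f(\z_j)\le F_j,\qquad h(\z_j)=H_j,\qquad F_j\searrow F_\infty,\qquad H_j\searrow H_\infty .
\]
In cases R1 and R2, the continuity of $f$ gives $F_\infty\ge f(\x_\star)$, and $H_\infty\ge0=h(\x_\star)$.
In case R3, the continuity of $h$ gives $H_\infty=h(\x_\star)>0$. No feasible point is then ever evaluated, and $F_\infty=+\infty$.
In all cases $F_\infty>-\infty$.
Hence, for any $\rho>0$ and all large $j$, one has $F_j\le F_\infty+\rho$ and $H_j\le H_\infty+\rho$, so that $\z_j$ is $\rho$-acceptable at all times.

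In case R1, let $\bv\in T^H_\Omega(\x_\star)$. In the other cases, let $\bv=\bm{0}$.
Choose $\epsilon$ so small that the assumed H\"older bounds hold, with a constant $L$, on a ball around $\x_\star$ containing $\mathcal{C}(\x_\star;\bv,\epsilon)$.
In case R1, also require~\eqref{eq:hyper}, so that $\x_\star+t\bv\in\Omega$ for $0<t<\epsilon$ and $h=0$ on the cone.
In each case, every point $\y$ of the cone satisfies
\[
f(\y)\le F_\infty+L\,d(\y,\x_\star)^\alpha\qquad\text{and}\qquad h(\y)\le H_\infty+L\,d(\y,\x_\star)^\alpha .
\]
By Lemma~\ref{lem:capture}, the round of $\z_j$ never ends when $j$ is large. This is a contradiction.

Some round is therefore endless.
By Lemma~\ref{lem:endless}~a), the iterates converge, and their limit must be $\x_\star$.
Letting $\ell\to\infty$ in Lemma~\ref{lem:endless}~b) gives $f(\x_\star)\le F_\infty$ in cases R1 and R2, and $h(\x_\star)\le H_\infty$ in case R3.
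The inequality on $h$ is trivial in the first two cases.
\end{proof}

\subsection{Local optimality of the limit}
\label{sec:main}

The limit is now at least as good as every evaluated point, and the probes surround it at every scale.
These two facts give the main result.

\begin{theorem}[Convergence of \nestmads]
\label{thm:main}
Let $\x_\star$ be a regular refined point produced by \nestmads with $\hmax=0$ and offsets of resolution $\omega$.
Then $\x_{(k)}\to\x_\star$.
For each neighbor $\y_\star$ of $\x_\star$, including $\y_\star=\x_\star$, the following holds for some $C>0$.
\begin{itemize}
\item[i)] If $\x_\star,\y_\star\in\Omega$, $f$ is H\"older near $\y_\star$ and $T^H_\Omega(\y_\star)\ne\emptyset$, then
\[
f(\y)\ge f(\x_\star)-C\,\omega(d(\y,\y_\star))^\alpha\qquad\text{for all }\y\in\Omega\text{ near }\y_\star .
\]
\item[ii)] If $\x_\star\notin\Omega$ and $h$ is H\"older near $\y_\star$, then
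\[
h(\y)\ge h(\x_\star)-C\,\omega(d(\y,\y_\star))^\alpha\qquad\text{for all }\y\in\X\text{ near }\y_\star .
\]
\end{itemize}
With covering offsets, one may take $\omega=0$.
With vanishing offsets and no search, the continuous components of all trial points converge to $\x_\star^{\cont}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:single} and Lemmas~\ref{lem:offsets} and~\ref{lem:endless}, only i) and ii) remain to be proved.
Let $L$ be the relevant H\"older constant near $\y_\star$.

For i), let $\bv$ and $\epsilon$ satisfy~\eqref{eq:hyper} at $\y_\star$.
Since $\omega(s)=o(s)$, every small enough $s>0$ satisfies
\[
s<\min\{\epsilon,r/2\},\qquad \omega(s)<\epsilon^2,\qquad (\|\bv\|+\epsilon)\,\omega(s)/\epsilon<s,
\]
and the H\"older bound holds within distance $2s$ of $\y_\star$.
Fix such an $s$, and let $\y\in\Omega$ satisfy $d(\y,\y_\star)\le s$.
Take $t>\omega(s)/\epsilon$ so close to $\omega(s)/\epsilon$ that $t<\epsilon$ and $(\|\bv\|+\epsilon)t\le s$.
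The point $\y+t\bv$ is feasible and lies within $2s$ of $\y_\star$.
Lemma~\ref{lem:endless}~c) gives
\[
d(\y+t\bv,\XX_\infty)\le\omega(s)<\epsilon t .
\]
Thus some evaluated point has the form $\bp=\y+t\bu$ with $\|\bu-\bv\|<\epsilon$.
It is feasible by~\eqref{eq:hyper}, so Theorem~\ref{thm:single} yields
\[
f(\x_\star)\le f(\bp)\le f(\y)+L\big((\|\bv\|+\epsilon)t\big)^\alpha .
\]
Letting $t\searrow\omega(s)/\epsilon$ gives $f(\y)\ge f(\x_\star)-C\omega(s)^\alpha$, with $C:=L(1+\|\bv\|/\epsilon)^\alpha$.
To conclude, take $s=d(\y,\y_\star)$ if $\y\ne\y_\star$, and let $s\searrow0$ otherwise.

For ii), let $\y\in\X$ be close to $\y_\star$.
Every evaluated point $\bp$ near $\y_\star$ satisfies $h(\x_\star)\le h(\bp)\le h(\y)+L\,d(\y,\bp)^\alpha$.
Take the infimum over $\bp$ and apply Lemma~\ref{lem:endless}~c).
\end{proof}

For Lipschitz functions, take $\alpha=1$, for which~\eqref{eq:param} remains valid, and $\y_\star=\x_\star$.
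Theorem~\ref{thm:main} then gives Fr\'echet stationarity~\eqref{eq:frechet} for $f$ or for $h$.
In particular, both conclusions of the \catmads theorem hold without a density hypothesis.
Using all the neighbors gives the following statement.

\begin{corollary}[Joint local minimum]
\label{cor:joint}
Let $f$ and the $g_j$ be locally H\"older, and let $\hmax=0$.
Then the iterates converge to a point $\x_\star$.
If $\x_\star\in\Omega$ and each feasible neighbor of $\x_\star$ has a hypertangent vector, then $\x_\star$ is a \joint local minimum up to $\omega^\alpha$.
If $\x_\star\notin\Omega$, then it is a \joint local minimum of $h$ up to $\omega^\alpha$.
With covering offsets, these local minima are exact.
\end{corollary}

\begin{proof}
A refined point exists, and it is regular by R2 or R3.
Apply Theorem~\ref{thm:main} to its finitely many neighbors.
Since $\Omega$ is closed, there is no feasible point near an infeasible neighbor.
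\end{proof}

\subsection{Equality constraints}
\label{sec:equality}

An equality constraint, written as two inequalities, typically makes every hypertangent cone empty.
Statement i) of the \catmads theorem then says nothing.
With a positive barrier, hypertangent vectors can be replaced by the following \emph{error bound}: for some $\beta>0$,
\begin{equation}
d(\y,\Omega)\le h(\y)^\beta\qquad\text{for all }\y\in\X\text{ with }h(\y)\le\beta .
\label{eq:EB}
\end{equation}
The algorithm does not use $\beta$.

Suppose that $\X$ is compact and $h$ is continuous.
Then~\eqref{eq:EB} holds if, for each discrete component that admits a feasible point, $d(\cdot,\Omega)\le Ch^\gamma$ near $\Omega$ for some $C,\gamma>0$.
By the \L{}ojasiewicz inequality~\cite{BiMi}, this is true of all continuous subanalytic constraints.
It is also true of continuously differentiable equalities and inequalities that, together with the bounds, satisfy the Mangasarian--Fromovitz condition at every feasible point~\cite{Rob}.
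No such structure is asked of the objective function.

\begin{theorem}[Convergence without interior points]
\label{thm:equality}
Suppose that $\X$ is compact, that $f$ and $h$ are H\"older on $\X$, and that~\eqref{eq:EB} holds.
If \nestmads starts with $\hmax>0$, then some round never ends, and the iterates converge to a point $\x_\star$.
\begin{itemize}
\item[i)] If $\x_\star\in\Omega$, then $\x_\star$ is a \joint local minimum up to $\varphi\circ\omega$.
\item[ii)] If $\x_\star\notin\Omega$, then $\x_\star$ is a \joint local minimum of $h$ up to $\omega^\alpha$.
\end{itemize}
With covering offsets, these local minima are exact.
\end{theorem}

\begin{proof}
Let $L$ be a H\"older constant for $f$ and $h$.
Let $\rho$ be given by Lemma~\ref{lem:capture} for $L$, $\epsilon=1$ and $\bv=\bm{0}$.

\emph{The barrier changes finitely often.}
Consider a round at the end of which~\eqref{eq:barrier} applies. Let $\z$ be its root and $t:=h(\z)$.
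Then $F^{\mathrm{start}}=f(\z)+\varphi(t)$ and $t\le\hmax$.
Also $t>0$, because $F$ does not increase during a round.
The barrier therefore stays positive and is at least halved.
If there are infinitely many such rounds, then for one of them $t$ is so small that
\[
t\le\min\{\beta,\rho\},\qquad t^\beta\le\rho,\qquad Lt^{\alpha\beta}+t\le\varphi(t).
\]
By~\eqref{eq:EB} and compactness, there is $\z'\in\Omega$ with $d(\z,\z')\le t^\beta$.
The condition in~\eqref{eq:barrier} holds at the end of this round, so at each of its updates
\[
F>f(\z)+\varphi(t)-t\ge f(\z)+Lt^{\alpha\beta}\ge\max\{f(\z),f(\z')\}.
\]
Moreover $H\ge0=h(\z')$.
Hence $\z$ is $\rho$-acceptable, and every $\y$ is $L\,d(\y,\z')^\alpha$-acceptable, throughout the round.
By Lemma~\ref{lem:capture} applied at $\z'$, the round never ends. This is a contradiction.

\emph{Some round never ends.}
Discard the iterations up to the last change of the barrier.
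Then $F$ is nonincreasing and bounded below by $\min_{\X}f$.
Suppose that there are infinitely many rounds, with roots $\z_j$.
If $F$ is always infinite, then each root attains $H$, and $h(\z_j)\to H_\infty$.
Otherwise, since~\eqref{eq:barrier} no longer applies, the round of $\z_j$ decreases the finite value $F$ by at least $h(\z_j)$ for all large $j$, so $h(\z_j)\to0$.
In both cases, $f(\z_j)$ is at most the value of $F$ when $\z_j$ is opened.
An accumulation point $\z$ of the roots thus satisfies $f(\z)\le F_\infty$ and $h(\z)\le H_\infty$.
Consequently, every $\y$ is $L\,d(\y,\z)^\alpha$-acceptable at all times.
Lemma~\ref{lem:capture} applies to a root close enough to $\z$, which is again a contradiction.

\emph{The limit is optimal.}
By Lemma~\ref{lem:endless}, the iterates converge to a point $\x_\star$ with $f(\x_\star)\le F_\infty$ and $h(\x_\star)\le H_\infty$.
Statement ii) follows as in Theorem~\ref{thm:main}.
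For i), let $\y\in\Omega$ be at distance $s\le r$ from a neighbor of $\x_\star$, with $s$ so small that $L\omega(s)^\alpha$ is less than the final barrier.
Every evaluated point $\bp$ satisfies $h(\bp)\le L\,d(\y,\bp)^\alpha$.
If this bound is less than the final barrier, then
\[
f(\x_\star)\le f(\bp)+\varphi(h(\bp))\le f(\y)+L\,d(\y,\bp)^\alpha+\varphi\big(L\,d(\y,\bp)^\alpha\big).
\]
By Lemma~\ref{lem:endless}~c), $d(\y,\XX_\infty)\le\omega(s)$.
Hence $f(\x_\star)\le f(\y)+L\omega(s)^\alpha+\varphi(L\omega(s)^\alpha)$.
Finally, $Lt^\alpha+\varphi(Lt^\alpha)=O(\varphi(t))$ as $t\searrow0$.
\end{proof}

With vanishing offsets, the error in these results can be prescribed.
Let $\psi$ be nondecreasing and positive on $(0,\infty)$.
The tolerance $\omega(s)=\min\{s^2,\psi(s)^{1/\alpha},e^{-1/\psi(s)}\}$ is available by Lemma~\ref{lem:offsets}, and it satisfies $\omega^\alpha\le\psi$ and $\varphi\circ\omega\le\psi$.

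\section{Cost and limits of the guarantees}
\label{sec:limits}

In this section, a \emph{method} is any rule that selects trial points and iterates from the function values already observed, with finitely many evaluations before each iterate.
A randomized method also depends on a random seed, and its rules are measurable.

\subsection{Cost of vanishing steps}
\label{sec:cost}

Consider the following instance of \nestmads, with $\alpha=1$, $r=1$, $\hmax=0$ and no search.
The poll evaluates the whole frame, and candidates are opened in increasing lexicographic order of $(h,f)$.
The parameters
\[
\delta_\ell=\Delta_\ell/\lceil\ln(\ell+3)\rceil,\qquad \xi_\ell=\Delta_\ell/\sqrt{\ln(\ell+3)}
\]
satisfy~\eqref{eq:param}.
The offsets list the blocks $\delta_j\mathbb{Z}^n\cap[-\Delta_j,\Delta_j]^n$ for $j=0,1,\dots$.
Each block has at least three elements.
For $\Delta_{j+1}<\|\bu\|\le\Delta_j$, the infimum in~\eqref{eq:resolution} is thus at most $\delta_j+2^{1-3j}$.
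This bound decreases with $j$ and is $o(\Delta_j)$, so it defines a tolerance, and Theorem~\ref{thm:main} applies.

\begin{theorem}[Rate at a sharp minimum]
\label{thm:rate}
Let $\x_\star$ be a refined point of this instance in the interior of $\Omega$.
Suppose that $f$ is Lipschitz near $\x_\star$, and that $f(\y)\ge f(\x_\star)+c\,d(\y,\x_\star)$ near $\x_\star$ for some $c>0$.
Then there is $\gamma>0$ such that, for all large $K$, the continuous component of the $K$-th trial point is within $\exp(-\gamma K/(\ln K)^{2n})$ of $\x_\star^{\cont}$.
\end{theorem}

\begin{proof}
The point $\x_\star$ is regular, so Theorem~\ref{thm:single} and Lemma~\ref{lem:endless} apply.
Let $L$ be a Lipschitz constant of $f$ near $\x_\star$, and let $\ell$ be large.
The frame of $\ba_\ell^\star$ is feasible.
Since $f(\ba_\ell^\star)\to f(\x_\star)$, Theorem~\ref{thm:single} gives $F_\infty=f(\x_\star)$.
By Lemma~\ref{lem:endless}~b), $d(\ba_\ell^\star,\x_\star)\le\xi_\ell/c\le\Delta_\ell$.
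By~\eqref{eq:round}, the best point $\y_{\ell+1}$ of the frame of $\ba_\ell^\star$ then satisfies
\[
c\,d(\y_{\ell+1},\x_\star)\le f(\y_{\ell+1})-f(\x_\star)\le L\delta_\ell\le\min\{\xi_{\ell+1},c\Delta_{\ell+1}\}.
\]
Repeated use of~\eqref{eq:round} gives points $\y_{i+1}\in\mathcal{F}_i(\y_i)$ with $d(\y_{i+1},\x_\star)<\delta_i\le\Delta_{i+1}$ for all $i>\ell$.
They are feasible, and $f(\y_{i+1})\le F_\infty+L\delta_i\le F_\infty+\xi_{i+1}$.
By Lemma~\ref{lem:chain}, the first candidate $\y_{\ell+1}$ is never deleted.

From some iteration on, the level therefore increases by one at each iteration.
An iteration of level $\ell$ has $O((\ln\ell)^n)$ trial points.
So the $K$-th trial point occurs at a level $\ell\ge\gamma_1K/(\ln K)^n$, for some $\gamma_1>0$.
Block $j$ has $O((\ln j)^n)$ elements, so the offset $\w_{\lfloor\ell/N\rfloor}$ belongs to a block $j\ge\gamma_2K/(\ln K)^{2n}$, for some $\gamma_2>0$.
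The continuous components of the trial points of this iteration are within $3\Delta_\ell+\Delta_j$ of $\x_\star^{\cont}$.
\end{proof}

The next result shows that the logarithmic factor cannot be removed entirely.
It also shows that the error term cannot be zero when the trial points converge.

\begin{theorem}[Limits of convergent trial points]
\label{thm:local}
Let $\X=\Omega=[0,1]^n$.
Suppose that the trial points $\bp_1,\bp_2,\dots$ of a deterministic method converge to $\x_\star$ on a Lipschitz function $f$.
Let $S:=\{\x_\star,\bp_1,\bp_2,\dots\}$.
For every $\lambda>0$, the method has the same run on the Lipschitz function $f_\lambda:=f-\lambda\,d(\cdot,S)$, and the following holds.
\begin{itemize}
\item[i)] If $f=0$, then $\x_\star$ is a local minimum of $f_\lambda$ up to $\psi$ only if $d(\y,S)=O(\psi(\|\y-\x_\star\|))$ as $\y\to\x_\star$. In particular, it is not an exact local minimum.
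\item[ii)] If $\|\bp_K-\x_\star\|=O(e^{-\gamma K})$ for some $\gamma>0$, then $\x_\star$ is not Fr\'echet stationary for $f_\lambda$ when $\lambda$ is large.
\end{itemize}
\end{theorem}

\begin{proof}
The functions $f$ and $f_\lambda$ agree on $S$, so the runs coincide.
Statement i) follows from Definition~\ref{def:min}, because the closed countable set $S$ contains no neighborhood of $\x_\star$.

For ii), only $O(j)$ trial points lie farther than $2^{-j}$ from $\x_\star$.
Hence there is an integer $M$ such that, for infinitely many $j$, the interval $(2^{-j-1},2^{-j})$ contains fewer than $M$ of the numbers $\|\bp_K-\x_\star\|$.
Such an interval has an open subinterval of length $2^{-j-1}/M$ that contains none of them. Let $t_j$ be its midpoint.
Choose $\bv$ with $\|\bv\|=1$ and $\x_\star+t\bv\in\X$ for small $t>0$.
Then $d(\x_\star+t_j\bv,S)\ge t_j/(4M)$.
If $L$ is a Lipschitz constant of $f$, it follows that
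\[
\frac{f_\lambda(\x_\star+t_j\bv)-f_\lambda(\x_\star)}{t_j}\le L-\frac{\lambda}{4M},
\]
which is negative for $\lambda>4ML$.
\end{proof}

Theorem~\ref{thm:local} applies to \catmads without search, with $2n$ poll points per iteration and any fixed sequence of directions.
On $f=0$, all iterations are unsuccessful and the trial points converge linearly to the starting point.
The same run occurs on $f_1$, for which the starting point is a global maximum and is not Fr\'echet stationary.
Dense refining directions do not prevent this.

\subsection{Necessity of the hypotheses}

The last result shows that H\"older continuity cannot be weakened to continuity, and that the error bound cannot be dropped from Theorem~\ref{thm:equality}.
This is so even for methods that sample the whole domain.

\begin{theorem}[Problems on which no method converges]
\label{thm:impossible}
For each of the following classes, no method, deterministic or randomized, has iterates that converge almost surely to a solution on every problem of the class.
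\begin{itemize}
\item[i)] The problem is to minimize a continuous function on $[0,1]^2$. A solution is a local minimum.
\item[ii)] The problem is to minimize a linear function on $[0,1]^3$ subject to one Lipschitz constraint, with a nonempty convex feasible set. A solution is a local minimum of the problem or an infeasible local minimum of $h$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{A family of problems.}
Let $\sigma=(\sigma_i)_{i\ge1}$ take values in $\{2,4\}$.
Set $I_0:=[0,1]$, and let $I_i$ be the $\sigma_i$-th of the five equal closed subintervals of $I_{i-1}$.
These intervals intersect at a single point $\theta$.
Let $\chi_i$ be the continuous function that equals $1$ on $I_i$, equals $0$ outside the interior of $I_{i-1}$, and is affine on the two remaining intervals. Its slopes are at most $5^i$ in absolute value.

Let $b=(b_i)_{i\ge1}$ satisfy $\sum_i|b_i|\le1/4$. For $u\in[0,1]$, set
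\[
\pi_i(u):=2^{-i-1}+|b_i|+b_iu>0,\qquad P_i:=\pi_1+\dots+\pi_i,\qquad P_\infty:=\lim_i P_i\le1 .
\]
The problem $(\sigma,b)$ of class i) is to minimize $f(u,t):=-\sum_i\chi_i(t)\pi_i(u)$.
The problem $(\sigma,b)$ of class ii) is to minimize $v$ subject to $g(u,v,t)\le0$, where
\[
g(u,v,t):=\sum_{i\ge1}\Big(5^{-i}\big(1-\chi_i(t)\big)+10^{-i}\chi_i(t)\max\{0,P_i(u)-v\}\Big).
\]
Both series converge uniformly, so $f$ and $g$ are continuous.

If $t\in I_{i-1}\setminus I_i$, then $\chi_j(t)=1$ for $j<i$ and $\chi_j(t)=0$ for $j>i$.
This has three consequences.
First,
\begin{equation}
\text{the values at points with } t\notin I_i \text{ depend only on } \sigma_1,\dots,\sigma_i \text{ and } b_1,\dots,b_i .
\label{eq:prefix}
\end{equation}
Second, the slope of $g$ in $t$ is at most $1$ in absolute value on each piece. Since $g$ is also Lipschitz in $(u,v)$ uniformly in $t$, it is Lipschitz.
Third, $f$ and $g$ decrease strictly as $t\ne\theta$ moves toward $\theta$, and $g>0$ for $t\neq\theta$. Every solution thus has $t=\theta$.

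In class i), $f(u,\theta)=-P_\infty(u)$.
In class ii), the feasible set is $\{t=\theta,\ v\ge P_\infty(u)\}$, which is nonempty and convex.
At an infeasible point with $t=\theta$, increasing $v$ decreases $g$ strictly, so $h=g^2$ has no infeasible local minimum.
The function $P_\infty$ is affine with slope $\sum_ib_i$.
In either class, if this sum is nonzero, then the solution is unique and has $u\in\{0,1\}$.
Sums of opposite signs give opposite endpoints.

\emph{The value $\theta$ is never sampled.}
Draw the $\sigma_i$ independently and uniformly, and independently of the seed of the method.
Fix $b$ and the seed.
If some trial point has $t=\theta$, then all trial points before the first such point have $t\notin I_i$ for some $i$.
By~\eqref{eq:prefix}, that first point is determined by $\sigma_1,\dots,\sigma_i$.
So $\theta$ belongs to a countable set that depends only on $b$ and the seed.
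The law of $\theta$ has no atoms. Hence, for each fixed $b$, almost surely no trial point has $t=\theta$.

\emph{The iterates oscillate.}
Suppose that a method succeeds on every problem of the class.
Set $B_0:=0$ and $B_s:=(-1)^s2^{-s-3}$ for $s\ge1$, so that $\sum_{s\ge1}|B_s-B_{s-1}|=1/4$.
Start with $b^0:=0$ and $j_0:=k_0:=0$.
For $s\ge1$, obtain $b^s$ from $b^{s-1}$ by setting the entry of index $j_{s-1}+1$ to $B_s-B_{s-1}$.
The entries of $b^s$ sum to $B_s$. Let $u_s\in\{0,1\}$ be the corresponding optimal endpoint, which alternates with $s$.

On the problem $(\sigma,b^s)$, almost surely the iterates converge to the solution and no trial point has $t=\theta$.
There are therefore deterministic integers $k_s>k_{s-1}$ and $j_s>j_{s-1}$ such that the following event $E_s$ has probability at least $1-2^{-s}$:
on $(\sigma,b^s)$, the coordinate $u$ of iterate $k_s$ is within $1/3$ of $u_s$, and all earlier trial points have $t\notin I_{j_s}$.

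Let $b$ be the entrywise limit of the $b^s$. It agrees with $b^s$ up to index $j_s$.
By~\eqref{eq:prefix}, on the event $E_s$ the runs on $(\sigma,b)$ and $(\sigma,b^s)$ coincide up to iterate $k_s$.
By the Borel--Cantelli lemma, almost surely $E_s$ occurs for all large $s$, and the iterates on $(\sigma,b)$ then diverge.
By Fubini's theorem, this happens almost surely for some fixed $\sigma$, which is a contradiction.
\end{proof}

\section{Discussion}

\nestmads strengthens the convergence theorem of \catmads in both its hypotheses and its conclusions.
The density of refining directions is no longer assumed, and H\"older continuity suffices.
The whole sequence converges, instead of a subsequence.
Clarke stationarity becomes \joint local minimality, which is exact with covering offsets and holds up to any prescribed positive error with vanishing offsets.
Equality constraints are included under an error bound.

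These guarantees have a price.
The iterates are poll centers, and they need not be feasible or be the best known points.
Abandoning a center may require exhausting a frame whose size is exponential in $n$.
Apart from Theorem~\ref{thm:rate}, no rate is claimed, and no computational experiment was carried out.
The search, the poll and the order of the candidates are all free, so the models and learned distances of~\cite{CatMADS,Surrogate} can be used to guide them.
Whether this makes backtracking rare in practice remains to be tested.

\end{document}
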